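# The Complexity of Packing Arborescences under Minor-Closed Vertex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the packing of rooted spanning arborescences in a directed graph when each vertex restricts which of its incident edges may be used together. Vertex capacities, which model the batteries of a sensor network, are one example. For every class of such constraints that is closed under minors, and every fixed number $k$, we determine whether packing $k$ arborescences is polynomially solvable or NP-hard. In particular, under vertex capacities without head consumptions, the problem is polynomially solvable for two arborescences, while finding three is NP-hard even if the $n$-vertex instance admits $n^{1-\varepsilon}$. For minor-closed classes that constrain only leaving edges, we also determine the exact worst-case ratio between the cut bound and the maximum packing, which extends Edmonds' theorem beyond matroids. Assuming P ≠ NP, the optimal value for such a class can be estimated within a constant factor in polynomial time exactly when this ratio is finite.

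## 1 Introduction

The *vertex capacitated arborescence packing problem* of Imahori, Miyamoto, Hashimoto, Sasaki and Yagiura [13] asks for as many spanning in-trees as possible with a given root. Each use of an edge $e$ consumes $t(e)\ge0$ at its tail and $h(e)\ge0$ at its head, and the total consumption at a vertex $v$ must be at most $b(v)$. We consider this problem together with the variants in which the capacities are replaced by other rules at the vertices.

Let $G=(V,E)$ be a digraph with root $r$ and $n=|V|$. An *arborescence* is the edge set of a spanning in-tree rooted at $r$. A *constraint* is a pair $(D,\mathcal I)$, where $D$ is a finite set whose elements are labelled *entering* or *leaving*, and $\mathcal I$ is a nonempty family of subsets of $D$ closed under taking subsets. For $I\in\mathcal I$ and $D'\subseteq D\setminus I$, the constraint

$$(D',\ \{J\subseteq D' : I\cup J\in\mathcal I\})$$

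is a *minor* of $(D,\mathcal I)$. It describes what a vertex can still do after it has paid for some edges and discarded others. A *model* is a nonempty class $\mathcal C$ of constraints closed under minors and label-preserving isomorphisms.

An instance over $\mathcal C$ assigns to each vertex $v$ a constraint $(D_v,\mathcal I_v)\in\mathcal C$, given by a membership oracle. Here $D_v$ is a possibly empty set of edges incident with $v$, labelled by their directions at $v$. Edges outside $D_v$ are not constrained at $v$. A set $F\subseteq E$ is *feasible* if

$$F\cap D_v\in\mathcal I_v,\quad \forall v\in V.$$

A *packing of size $k$* consists of $k$ edge-disjoint arborescences whose union is feasible. We write $\nu$ for the maximum size of a packing. The problem of [13] with $k$ arborescences is obtained by taking $k$ parallel copies of every edge and one knapsack inequality at every vertex. Knapsack constraints form a model.

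Our goal is to find the complexity of the problem for every model. It is governed by three kinds of constraints.

- A *head conflict* has two elements, at least one of them entering. Either may be used, but not both.
- The *selector* has four leaving elements. Its maximal allowed sets are two disjoint pairs.
- The *switch* $S_q$ has $q+1$ leaving elements, one *exit* and $q$ *relays*. Its maximal allowed sets are the exit alone and the set of all relays.

Let $p(\mathcal C):=\sup(\{1\}\cup\{q:S_q\in\mathcal C\})$. A *cut* is a nonempty set $X\subseteq V\setminus\{r\}$, and $\delta_F^+(X)$ is the set of edges of $F$ leaving $X$. Let $\rho(S)$ be the largest size of a feasible subset of $S\subseteq E$. The *cut bound* is $\lambda:=\min_X\rho(\delta_E^+(X))$, taken over all cuts. Clearly $\nu\le\lambda$.

We prove the following for every model $\mathcal C$.

- If $\mathcal C$ contains a head conflict:
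  - packing $k$ arborescences is NP-hard for every fixed $k\ge1$.
- If $\mathcal C$ contains no head conflict:
  - packing one arborescence is polynomially solvable;
  - packing two is NP-hard if $\mathcal C$ contains the selector, and polynomially solvable otherwise;
  - packing any fixed number $k\ge3$ is NP-hard if $S_2\in\mathcal C$, and polynomially solvable otherwise;
  - if $p=p(\mathcal C)$ is finite, then $\lceil\lambda/p\rceil\le\nu\le\lambda$, the factor $p$ is attained over $\mathcal C$, and the value $\nu$ can be estimated within a factor $p^2$ in polynomial time;
  - if $p(\mathcal C)=\infty$, then $\lambda/\nu$ is unbounded, and estimating $\nu$ within any constant factor is NP-hard.

For capacities without head consumptions, it is shown in [13] that one arborescence can be packed in linear time, and that the problem is strongly NP-hard when the number of arborescences is part of the input. That study is continued in [12]. Our results place the boundary between two and three.

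The packing problem models the lifetime of a sensor network. Its single-source analogue, integral flow with energy constraints, is APX-hard [7]. Constant-ratio algorithms are stated in [15] for that flow problem and in [16] for broadcast and convergecast lifetime. Corollary 2 and its proof show that, unless P = NP, a constant ratio for the flow problem or the packing problem needs a further hypothesis. In our instances, one use of an edge may exhaust a vertex.

The equality $\nu=\lambda$ is Edmonds' theorem [8] when there are no constraints. It remains true for matroid constraints on leaving edges, a setting introduced by Frank [9]; see also Bernáth and Király [5]. Our lower bound on $\nu$ follows the computation in [5], with the matroid intersection theorem replaced by a topological theorem of Aharoni and Berger [1]. The parameter $p$ is the extendibility of Mestre [14]. Pairs of paths that share only dominators, which we use for two arborescences, come from the theory of independent spanning trees [10, 20]. Independence systems defined locally on graphs are studied in [3], and Szeider [18] gave a dichotomy of a similar kind for paths with forbidden transitions.

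Sections 2, 3 and 4 treat one, two, and three or more arborescences. Section 5 treats the cut bound and the estimation of $\nu$.

Throughout, $n\ge2$, paths are simple, and graphs may have parallel edges but no self-loops. We write $F+e$ for $F\cup\{e\}$. We often use the following theorem without mention.

**Proposition 1 (Edmonds [8])** *A set $F\subseteq E$ contains $k$ edge-disjoint arborescences if and only if $|\delta_F^+(X)|\ge k$ for every cut $X$.*

## 2 Packing One Arborescence

We begin with models that have no head conflict. Call an instance *reduced* if every single edge is feasible, no edge leaves $r$, and every $D_v$ consists of edges leaving $v$. In a reduced instance, $F$ is feasible if and only if $\delta_F^+(v)$ is feasible for every $v$.

**Lemma 1** *Suppose that $\mathcal C$ contains no head conflict. Every instance over $\mathcal C$ can be made reduced in polynomial time without changing its packings or its cut bound. Packing one arborescence is polynomially solvable.*

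**Proof:** Delete the edges leaving $r$ and the edges that are infeasible on their own. Suppose that a minimal set $C\subseteq D_v$ outside $\mathcal I_v$ still contains an entering edge $e$. Then $C$ contains another edge $f$, and the minor with $I=C\setminus\{e,f\}$ and $D'=\{e,f\}$ is a head conflict. Hence no such $C$ exists, and the entering edges can be dropped from $D_v$.

An arborescence has at most one edge leaving each vertex, so every arborescence of a reduced instance is feasible. □

From now on, instances over models without head conflicts are assumed to be reduced. All other models are hard.

**Theorem 1** *If $\mathcal C$ contains a head conflict, then deciding whether $\nu\ge k$ is NP-hard for every fixed $k\ge1$.*

**Proof:** Take a 3SAT formula with variables $x_1,\dots,x_N$ and clauses $C_1,\dots,C_m$. Introduce vertices $y_0,\dots,y_N$, with $r=y_N$. For each $i$ and $\beta\in\{0,1\}$, add a path $P_i^\beta$ from $y_{i-1}$ to $y_i$. It has one inner vertex for each occurrence of the literal that is false when $x_i=\beta$. For each clause $C_j$, add a vertex $c_j$ with one edge to each inner vertex that represents an occurrence in $C_j$.

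At each inner vertex $w$, place the head conflict on the edge from the clause vertex and one path edge. We take the path edge entering $w$ or the one leaving $w$, as the labels require. Finally, add $k-1$ edges to $r$ from $y_0$ and from each $c_j$, and add $k$ edges to $y_0$ from every other nonroot vertex. These last edges are unconstrained, and we call them *auxiliary*.

Suppose that $(\beta_i)$ satisfies the formula. Take the auxiliary edges, the paths $P_i^{\beta_i}$, and one edge from each $c_j$ to an occurrence of a true literal. These occurrences lie off the chosen paths, so the set is feasible. A cut containing $y_0$ is left by $k-1$ auxiliary edges and a path edge. A cut consisting of clause vertices is left by $k$ edges from each of its vertices. Every other cut is left by $k$ edges to $y_0$. Thus $\nu\ge k$.

Conversely, a packing of size $k$ contains $k$ edge-disjoint paths from $y_0$ to $r$. One of them uses no auxiliary edge, so it is a concatenation $P_1^{\beta_1}\cdots P_N^{\beta_N}$. Each $c_j$ uses at least one edge to an inner vertex. By the conflict, that vertex lies off this path, and so represents a literal that is true under $(\beta_i)$. □

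## 3 Packing Two Arborescences

We first show that two arborescences can be packed under constraints that need not be matroids. A vertex $v$ *dominates* $w$ if every path from $w$ to $r$ contains $v$. Call a rooted digraph *good* if

1. at least two edges leave every cut, and
2. there is no edge $(v,w)$ such that $v$ dominates $w$.

**Lemma 2** *Let $G$ be good, let $v\ne r$, and let $H$ be a connected undirected graph on the vertex set $\delta_E^+(v)$. There is an edge $\{e,f\}$ of $H$ such that $G$ remains good when all edges leaving $v$ other than $e$ and $f$ are deleted.*

**Proof:** Call a pair $\{e,f\}\subseteq\delta_E^+(v)$ *linked* if $e$ and $f$ begin two edge-disjoint paths from $v$ to $r$ whose common vertices all dominate $v$.

A linked pair exists. Indeed, give capacity one to every edge and to every vertex that does not dominate $v$, and unlimited capacity to the other vertices. No single element of capacity one separates $v$ from $r$, so Menger's theorem gives the two paths.

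We claim that if $\{e,f\}$ is linked and $g=(v,w)$ is a third edge, then $\{g,f\}$ or $\{e,g\}$ is linked. Let $P$ and $Q$ be the paths beginning with $e$ and $f$. By condition 2, some path $R$ from $w$ to $r$ avoids $v$. Let $x$ be its first vertex on $P\cup Q$, and suppose by symmetry that $x$ lies on $P$. Follow $g$, then $R$ up to $x$, and then $P$. This path shares no edge with $Q$, and every vertex it shares with $Q$ lies on $P$. Hence $\{g,f\}$ is linked.

Choose a linked pair $\{e,f\}$ at minimum distance in $H$. If the distance were at least two, we could apply the claim to an inner vertex $g$ of a shortest path in $H$ and obtain a closer linked pair. Thus $\{e,f\}$ is an edge of $H$. Let $P,Q$ be its paths, and let $G'$ be the graph after the deletion. Both paths lie in $G'$.

A cut avoiding $v$ loses no leaving edge, and a cut containing $v$ is left by both $P$ and $Q$. So $G'$ satisfies condition 1.

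For condition 2, let $(u,w)$ be an edge of $G'$, and let $R$ be a path in $G$ from $w$ to $r$ avoiding $u$. If $R$ avoids $v$, it lies in $G'$. Otherwise its final part shows that $u$ does not dominate $v$, so one of $P,Q$ avoids $u$. Following $R$ up to $v$ and then this path, we reach $r$ from $w$ in $G'$ without visiting $u$. □

Given a reduced instance, apply the following rules to the current graph, in any order, until neither applies. Let $G^*$ be the result.

- Delete an edge $(v,w)$ if $v$ dominates $w$.
- Delete an edge $e$ if it forms no feasible pair with another edge having the same tail.

**Theorem 2** *Suppose that $\mathcal C$ contains neither a head conflict nor the selector. Then $\nu\ge2$ if and only if at least two edges of $G^*$ leave every cut. If so, a packing of size two can be found in polynomial time.*

**Proof:** Neither rule deletes an edge that belongs to a packing of size two. This proves necessity.

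If the condition holds, then $G^*$ is good. For $v\ne r$, let $H_v$ be the graph of feasible pairs of edges leaving $v$ in $G^*$. By the second rule, $H_v$ has no isolated vertex. If it were disconnected, we could take a feasible pair from each of two components. All four mixed pairs would be infeasible, so the four edges would lie in $D_v$ and form a selector minor. Hence $H_v$ is connected.

Apply Lemma 2 with $H_v$ to each nonroot vertex $v$ in turn. A suitable pair can be found by testing every edge of $H_v$. In the end the graph is good, and the edges leaving each nonroot vertex form a feasible pair. Its edge set is therefore feasible and splits into two arborescences, which can be found in polynomial time [17]. □

**Corollary 1** *Packing two arborescences under vertex capacities without head consumptions is polynomially solvable.*

**Proof:** Knapsack constraints on leaving edges form a model without head conflicts. The selector is not a knapsack constraint, because $t_1+t_2\le b$ and $t_3+t_4\le b$ are incompatible with $t_1+t_3>b$ and $t_2+t_4>b$. □

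Next we show that the selector must be excluded.

**Theorem 3** *If $\mathcal C$ contains the selector, then deciding whether $\nu\ge2$ is NP-hard.*

**Proof:** Satisfiability is NP-complete when every variable occurs at most three times [19]. After eliminating pure literals repeatedly, we may assume that every literal lies in one or two clauses.

A *link* between vertices $a$ and $a'$ is a new vertex with two edges from each of $a,a'$ and two edges to each of $a,a'$. It carries a selector that allows the pair to $a$ or the pair to $a'$. A packing of size two uses exactly one of these pairs, and we say that the link *points to* the corresponding end. All other vertices are unconstrained.

For each literal $L$, introduce vertices $u_L,a_{L,1},a_{L,2}$. For $i=1,2$, add two edges $(a_{L,i},u_L)$ and one edge $(u_L,a_{L,i})$. For each variable $x$, put a link between $u_x$ and $u_{\neg x}$. For each clause $C$, introduce a vertex $c_C$ with one edge to the root $r$. If $C$ is the $i$th clause containing $L$, put a link between $a_{L,i}$ and $c_C$. If $L$ lies in only one clause, add two edges $(a_{L,2},r)$.

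Suppose that a packing of size two exists. Declare $L$ true if the link of its variable points to $u_{\neg L}$. For a clause $C$, consider the cut consisting of $c_C$ and its links. It needs a leaving edge besides $(c_C,r)$, so one of these links points to a vertex $a_{L,i}$ with $L\in C$. Now consider the cut consisting of $u_L$, $a_{L,i}$ and their two links. It needs a leaving edge besides $(u_L,a_{L,3-i})$, so the variable link points to $u_{\neg L}$. Thus $L$ is true and $C$ is satisfied.

Conversely, take a satisfying assignment. Point each variable link to the false literal. Point the link between $a_{L,i}$ and $c_C$ to $a_{L,i}$ if $L$ is true, and to $c_C$ otherwise. Keep all unconstrained edges. For a false literal $L$, the vertex $u_L$ has two edge-disjoint paths to $r$, through $a_{L,1}$ and $a_{L,2}$. Every other nonroot vertex reaches such a vertex $u_L$ along doubled edges. Hence at least two edges leave every cut. □

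The selector is the intersection of two knapsack constraints of capacity 2, with weights $(1,1,2,0)$ and $(1,1,0,2)$. So packing two arborescences becomes NP-hard when each vertex has two resources instead of one.

## 4 Packing Three or More Arborescences

We start with the meaning of $p(\mathcal C)$. A family of sets closed under taking subsets is *$p$-extendible* [14] if the following holds. Whenever $A\subseteq B$ and $A+e$ are members and $e\notin B$, there is a set $Y\subseteq B\setminus A$ with $|Y|\le p$ such that $(B\setminus Y)+e$ is a member.

**Lemma 3** *If $\mathcal C$ contains no head conflict and $p=p(\mathcal C)$ is finite, then the feasible sets of every reduced instance form a $p$-extendible family.*

**Proof:** Given $A,B,e$, choose a maximal $A'$ such that $A\subseteq A'\subseteq B$ and $A'+e$ is feasible. Put $Y=B\setminus A'$, and suppose that $Y\neq\emptyset$. For every $f\in Y$, the sets $A'+e$ and $A'+f$ are feasible, but $A'+e+f$ is not. Hence $Y+e\subseteq D_v$, where $v$ is the tail of $e$. The minor with $I=A'\cap D_v$ and $D'=Y+e$ is $S_{|Y|}$. Therefore $|Y|\le p$. □

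The remaining tractable case is the known one of matroid constraints [5, 9]. Let $M_k$ be the matroid on $E$ whose independent sets are the unions of $k$ forests, ignoring directions.

**Lemma 4** *If $\mathcal C$ contains neither a head conflict nor $S_2$, then a maximum packing can be found in polynomial time.*

**Proof:** Since $S_2$ is a minor of every larger switch, $p(\mathcal C)=1$. A 1-extendible family is a matroid [14]. Thus the feasible subsets of each $\delta_E^+(v)$ form a matroid, and so does

$$\Delta_k:=\{F\subseteq E: F\text{ is feasible and }|\delta_F^+(v)|\le k\text{ for all }v\}.$$

Let $F\in\Delta_k$ be independent in $M_k$ and have size $k(n-1)$. Then every nonroot vertex has outdegree $k$ in $F$, and a cut $X$ spans at most $k(|X|-1)$ edges of $F$. So $|\delta_F^+(X)|\ge k$, and $F$ is the union of a packing of size $k$. Conversely, the union of such a packing has these properties. We can therefore apply matroid intersection for each $k\le|E|$. □

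To prove hardness in the presence of a switch, we first consider paths from one source.

**Lemma 5** *Given $q\ge2$ and a 3SAT formula of size $s$, one can construct, in time polynomial in $q$ and $s$, an instance with $O(qs)$ vertices and a vertex $y_0$ such that:*

1. *every vertex is unconstrained or carries $S_q$;*
2. *if the formula is satisfiable, some feasible set contains $q+1$ edge-disjoint paths from $y_0$ to $r$;*
3. *otherwise, no feasible set contains three such paths.*

**Proof:** Let the variables be $x_1,\dots,x_N$ and the clauses $C_1,\dots,C_m$. By adding clauses $x_i\vee\neg x_i$, we may assume that every literal occurs.

A *wide edge* consists of $q+1$ parallel unconstrained edges. A *lane from $a$ to $a'$* is a nonempty sequence of new vertices carrying $S_q$, which we call switches. A wide edge leads from $a$ to the first switch. The $q$ relay edges of each switch lead to the next switch, and those of the last switch lead to $a'$. A *bundle* is a group of $q+1$ consecutive switches of a lane, together with a *source* and a *target*. The source has a wide edge to each of these switches, and all their exit edges lead to the target.

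Introduce vertices $y_0,\dots,y_{N+m}$, with $r=y_{N+m}$. For $1\le i\le N$ and $\beta\in\{0,1\}$, introduce vertices $g_i^\beta,a_i^\beta$ and add the following.

- A *guard lane* $\Gamma_i^\beta$ from $y_{i-1}$ to $g_i^\beta$. It consists of one bundle, with source $g_i^{1-\beta}$ and target $a_i^{1-\beta}$.
- A *value lane* $\Lambda_i^\beta$ from $a_i^\beta$ to $y_i$. It has one bundle for each clause $C_j$ containing the literal that is false when $x_i=\beta$. This bundle has source $y_{N+j-1}$ and target $y_{N+j}$. The bundles appear in decreasing order of $j$.
- One unconstrained *bypass edge* $(a_i^\beta,y_i)$.

Suppose that $(\beta_i)$ satisfies the formula. Take the relay edges on $\Gamma_i^{\beta_i}$ and $\Lambda_i^{\beta_i}$, the exit edges on all other lanes, and all unconstrained edges. This set is feasible.

Fix $i$ and write $\beta=\beta_i$. One path goes from $y_{i-1}$ to the first switch of $\Gamma_i^{1-\beta}$ and exits to $a_i^\beta$. Another $q$ paths follow $\Gamma_i^\beta$ to $g_i^\beta$, enter the other $q$ switches of $\Gamma_i^{1-\beta}$, and exit to $a_i^\beta$. From there, $q$ paths follow $\Lambda_i^\beta$ to $y_i$ and one takes the bypass. Each clause $C_j$ has a true literal, whose bundle lies on a lane $\Lambda_i^{1-\beta_i}$. This bundle carries $q+1$ paths from $y_{N+j-1}$ to $y_{N+j}$. All these pieces are edge-disjoint, and joining them proves statement 2.

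Now let a feasible set $F$ contain three edge-disjoint paths from $y_0$ to $r$. Then at least three edges of $F$ leave every cut containing $y_0$. Call a lane *intact* if $F$ contains none of its exit edges. The *front* of any other lane consists of its switches up to and including the first one whose exit is in $F$. That switch uses no relay edge, so exactly one edge of $F$ leaves the front.

We construct values $\beta_i$ and cuts $X_i\supseteq\{y_0,\dots,y_i\}$ such that $\Lambda_i^{\beta_i}$ is intact and every edge of $F$ leaving $X_i$ has tail $y_i$. Start with $X_0=\{y_0\}$, and suppose that $X_{i-1}$ is given.

If neither guard lane of $x_i$ were intact, at most two edges of $F$ would leave the union of $X_{i-1}$ and their fronts. So we can choose $\beta=\beta_i$ with $\Gamma_i^\beta$ intact. Let $Z$ consist of $X_{i-1}$, the switches of both guard lanes, and $g_i^0,g_i^1,a_i^\beta$. Every edge of $F$ leaving $Z$ has tail $a_i^\beta$. If $\Lambda_i^\beta$ were not intact, the union of $Z$ and its front could be left only by one exit edge and the bypass. Hence it is intact, and we obtain $X_i$ by adding its switches and $y_i$ to $Z$.

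Suppose that $(\beta_i)$ falsifies a clause $C_j$. Then all bundles of $C_j$ lie on intact lanes. Let $X$ consist of $X_N$, the vertices $y_N,\dots,y_{N+j-1}$, and the switches in all bundles of $C_1,\dots,C_j$. This is a cut containing $y_0$, and we check that no edge of $F$ leaves it.

- The edges from $y_N,\dots,y_{N+j-1}$ enter these bundles.
- By the order of the bundles, their relay edges lead to switches of these bundles or to vertices $y_i\in X_N$.
- The exit edges for $C_1,\dots,C_{j-1}$ end in $X$, and those for $C_j$ are not in $F$.

This contradiction proves statement 3. No wide edge leaves any cut that we used to obtain a contradiction, so statement 3 remains true if wide edges have arbitrarily many copies. □

**Theorem 4** *If $S_2\in\mathcal C$, then deciding whether $\nu\ge k$ is NP-hard for every fixed $k\ge3$. If $S_q\in\mathcal C$ with $q\ge2$, then it is NP-hard to distinguish $\nu\ge q+1$ from $\nu\le2$.*

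**Proof:** Let $k\ge q+1$. To the instance of Lemma 5, add $k-q-1$ edges $(y_0,r)$, and add $k$ edges to $y_0$ from every other nonroot vertex. All added edges are unconstrained.

If the formula is satisfiable, the added edges and the $q+1$ paths form a feasible set with at least $k$ edges leaving every cut. Otherwise $\nu\le(k-q-1)+2$, since a path from $y_0$ uses no edge entering $y_0$. Take $q=2$ for the first assertion and $k=q+1$ for the second. □

Lemmas 1 and 4 and Theorems 1–4 together give the classification.

**Theorem 5** *Let $\mathcal C$ be a model and let $k\ge1$ be fixed. Packing $k$ arborescences over $\mathcal C$ is NP-hard if*

1. *$\mathcal C$ contains a head conflict, or*
2. *$k=2$ and $\mathcal C$ contains the selector, or*
3. *$k\ge3$ and $\mathcal C$ contains $S_2$.*

*In every other case it is polynomially solvable.*

For vertex capacities, the guarantee of Corollary 1 cannot be improved even on instances with a very large optimum.

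**Corollary 2** *Under vertex capacities without head consumptions, packing three arborescences is NP-hard even if all capacities are 2 and all tail consumptions lie in $\{0,1,2\}$. For every fixed $0<\varepsilon<1$, with equal capacities and polynomially bounded integer data, it is NP-hard to distinguish instances that admit at least $n^{1-\varepsilon}$ arborescences from those that admit at most two.*

**Proof:** Use the instance of Theorem 4 with $k=q+1$, and give every vertex capacity $q$. Replace each group of parallel edges by one edge that may be used repeatedly. Set the tail consumption to 1 on relay edges, $q$ on exit and bypass edges, and 0 elsewhere. The capacities impose exactly the switch constraints and the single use of each bypass. By the last sentence of the proof of Lemma 5, the optimum is at least $q+1$ for a satisfiable formula and at most 2 otherwise.

The first assertion is the case $q=2$. For the second, write $n\le cqs$ with an absolute constant $c$, and choose $q=\lceil(cs)^{1/\varepsilon}\rceil$. Then $n\le q^{1+\varepsilon}$, and hence $n^{1-\varepsilon}\le q$. □

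## 5 Packing Arborescences (Approximately)

We now compare $\nu$ with the cut bound. Regard a nonempty finite family $\Delta$ closed under taking subsets as a simplicial complex. Let $\eta(\Delta)$ be the supremum of the integers $j$ for which it is topologically $(j-2)$-connected. Thus $\eta(\{\emptyset\})=0$, and $\eta=\infty$ for a contractible complex. Let $\Delta[S]$ consist of the members contained in $S$. We use three standard facts [1, 6].

- **(T1)** The join $\{A\cup B:A\in\Delta,\ B\in\Delta'\}$ of complexes on disjoint sets has $\eta\ge\eta(\Delta)+\eta(\Delta')$.
- **(T2)** The members of $\Delta$ of size at most $k$ form a complex with $\eta\ge\min\{k,\eta(\Delta)\}$.
- **(T3)** For $\{e\}\in\Delta$, let $\Delta-e$ consist of the members avoiding $e$, and let $\Delta/e:=\{A\in\Delta-e:A+e\in\Delta\}$. Then $\eta(\Delta)\ge\min\{\eta(\Delta-e),\ \eta(\Delta/e)+1\}$.

**Proposition 2 (Aharoni and Berger [1])** *Let $M$ be a matroid with rank function $\operatorname{rk}$, and let $\Delta$ be a complex on the same ground set $E$. If $\eta(\Delta[S])+\operatorname{rk}(E\setminus S)\ge\operatorname{rk}(E)$ for every $S\subseteq E$, then $\Delta$ contains a base of $M$.*

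The next bound is proved in [1] for intersections of $p$ matroids, and the switch is a known extremal example for it [2]. We need it for all $p$-extendible families.

**Lemma 6** *If $\Delta$ is $p$-extendible and its largest member has size $d$, then $\eta(\Delta)\ge\lceil d/p\rceil$.*

**Proof:** We use induction on the number of elements. Let $B$ be a largest member. If every member is a subset of $B$, then either $d=0$ or $\Delta$ is contractible. Otherwise choose $e\notin B$ with $\{e\}\in\Delta$. Both $\Delta-e$ and $\Delta/e$ are $p$-extendible. The first contains $B$. The second has a member of size at least $d-p$, by extendibility with $A=\emptyset$. The result follows from the induction hypothesis and (T3). □

**Theorem 6** *Suppose that $\mathcal C$ contains no head conflict. If $p=p(\mathcal C)$ is finite, then every instance over $\mathcal C$ satisfies*

$$\lceil\lambda/p\rceil\le\nu\le\lambda,$$

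*and for every $\ell\ge1$ some instance over $\mathcal C$ has $\lambda=p\ell$ and $\nu=\ell$. If $p(\mathcal C)=\infty$, then $\lambda/\nu$ is unbounded.*

**Proof:** Let $p$ be finite and put $k=\lceil\lambda/p\rceil$. We may assume that $k\ge1$, and we have $\lambda>p(k-1)$. We apply Proposition 2 to the matroid $M_k$ and the family $\Delta_k$ defined in Section 4.

Fix $S\subseteq E$ and put $T=E\setminus S$. The complex $\Delta_k[S]$ is the join, over all $v\ne r$, of the complexes of feasible subsets of $\delta_S^+(v)$ of size at most $k$. Lemmas 3 and 6, with (T1) and (T2), give

$$\eta(\Delta_k[S])\ge\sum_{v\ne r}\mu_v,\qquad \mu_v:=\min\{k,\ \lceil\rho(\delta_S^+(v))/p\rceil\}. \tag{1}$$

By the matroid union theorem [17], there is a partition $\mathcal P$ of $V$ such that the rank of $T$ in $M_k$ equals $k(n-|\mathcal P|)$ plus the number of edges of $T$ between different parts. Let $\mathcal P'$ be the set of parts not containing $r$, and put $\tau_X=|\delta_T^+(X)|$. Then

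$$\operatorname{rk}(T)\ge k(n-|\mathcal P|)+\sum_{X\in\mathcal P'}\tau_X. \tag{2}$$

Every $X\in\mathcal P'$ is a cut, so

$$\sum_{v\in X}\rho(\delta_S^+(v))\ \ge\ \rho(\delta_S^+(X))\ \ge\ \lambda-\tau_X\ >\ p(k-1-\tau_X).$$

It follows that $\sum_{v\in X}\mu_v\ge k-\tau_X$. This is immediate if some $\mu_v$ with $v\in X$ equals $k$. Otherwise it follows by dividing the last display by $p$ and using integrality. Adding (1) and (2), we obtain

$$\eta(\Delta_k[S])+\operatorname{rk}(T)\ge k(|\mathcal P|-1)+k(n-|\mathcal P|)=k(n-1).$$

The case $S=\emptyset$ shows that $\operatorname{rk}(E)=k(n-1)$. By Proposition 2, $\Delta_k$ contains a base of $M_k$. As in the proof of Lemma 4, this base is the union of a packing of size $k$.

For tightness when $p=1$, take two vertices joined by $\ell$ parallel edges to the root. Now let $S_q\in\mathcal C$ with $q\ge2$. Take a vertex $y$ and $\ell$ lanes from $y$ back to $y$, each with $q$ switches. Direct all exit edges to $r$, and add $q\ell$ unconstrained edges from every switch to $y$.

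A cut avoiding $y$ is left by $q\ell$ unconstrained edges. For a cut $X$ containing $y$, we choose $q$ edges leaving $X$ in each lane.

- If the first switch is outside $X$, take $q$ copies of the wide edge.
- If all switches are in $X$, take their exit edges.
- Otherwise, take the relay edges of a switch in $X$ whose successor is outside $X$.

The chosen edges form a feasible set, so $\lambda\ge q\ell$. On the other hand, for any feasible $F$, consider the cut consisting of $y$, the switches of the intact lanes, and the fronts of the other lanes. At most $\ell$ edges of $F$ leave it, so $\nu\le\ell$.

If $p$ is finite, take $q=p$. The inequality already proved then forces $\lambda=p\ell$ and $\nu=\ell$. If $p(\mathcal C)=\infty$, take $q$ arbitrarily large. □

The proof does not give an efficient way to find the packing. As with the Santa Claus problem [4], however, an existence theorem is enough to estimate the optimal value.

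**Theorem 7** *If $\mathcal C$ contains no head conflict and $p=p(\mathcal C)$ is finite, then an integer $\theta$ with*

$$\theta/p\le\nu\le p\theta$$

*can be computed in polynomial time. For every other model, estimating $\nu$ within any constant factor is NP-hard.*

**Proof:** The second assertion follows from Theorem 1 with $k=1$ and from Theorem 4 with $q$ large.

For the first, let $\theta\ge0$ be an integer, and consider the polytope

$$Q_\theta:=\{z\in[0,1]^E:\ z(A)\ge1\text{ for every arborescence }A,\ \ z(F)\le\theta\text{ for every feasible }F\}.$$

Run the ellipsoid algorithm for testing nonemptiness [11], and answer a query $z$ as follows. Check the bounds $0\le z\le1$, then an arborescence of minimum weight, and then the feasible set found by the greedy algorithm for the weights $z$. If one of these inequalities is violated, return it. Otherwise stop the run.

The greedy algorithm obtains at least a fraction $1/p$ of the maximum weight in a $p$-extendible family [14]. So if we stop, every feasible set has weight at most $p\theta$, while every arborescence has weight at least 1. This certifies that $\nu\le p\theta$.

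If we never stop, all answers are those of an exact separation oracle. In polynomial time, the algorithm then finds a point of $Q_\theta$ or shows that $Q_\theta$ is empty. A point again certifies that $\nu\le p\theta$. If $Q_\theta$ is empty, then for every cut $X$ the incidence vector of $\delta_E^+(X)$ violates one of the defining inequalities. It satisfies the bounds and the inequalities for arborescences, so $\rho(\delta_E^+(X))>\theta$. This certifies that $\lambda>\theta$.

Try $\theta=0,1,2,\dots$, and return the first value for which $\nu\le p\theta$ is certified. This happens by $\theta=|E|$, since $\lambda\le|E|$. The returned value satisfies $\lambda\ge\theta$, and Theorem 6 gives $\nu\ge\theta/p$. □

We do not know whether a packing whose size is within a constant factor of $\nu$ can be *constructed* in polynomial time for every model covered by the first part of Theorem 7. Our hardness results concern general digraphs, and they do not settle the metric dependent problem of [13] with three arborescences.
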